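# The price of unbiased covariance estimation for spatial lattice processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias that an estimated mean causes in the sample covariances of an $m$-dependent lattice process can be removed exactly. For a fixed cutoff $m$, this is known to cost nothing asymptotically. A larger cutoff extends the guarantee to more processes, and we ask what it costs then.

For Gaussian fields on $\mathbb Z^d$, we find the asymptotically minimal variance of exactly unbiased estimators along every diverging sequence of cutoffs. We also construct exactly unbiased estimators that attain it without knowledge of the covariance function. The plane is the critical dimension. At the largest cutoff, unbiasedness is free for $d\ge3$, raises the variance by a constant factor on square planar grids, and rules out mean-square consistency for $d=1$. In the plane, the matrix correction of Fioravanti and Jentsch then has a non-Gaussian limit, and its efficiency is governed by Carleman's isoperimetric inequality.

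## 1. Introduction

Nonparametric analysis of lattice data usually starts from the sample covariances. If the mean is known, normalizing by the number of available pairs makes them unbiased (Guyon, 1982). If the sample mean is used instead, their pair-weighted sum vanishes identically, and a bias appears; see Percival (1993).

Vogelsang and Yang (2016) removed this bias for time series by inverting a truncation of the linear map from covariances to expected sample covariances. Li (2024) treated multivariate series, and Fioravanti and Jentsch (2026) treated planar lattices. The corrected estimator is exactly unbiased if all covariances beyond a cutoff $m$ vanish. Fioravanti and Jentsch prove that, for fixed $m$, it has the same Gaussian limit as the uncorrected estimator. In their simulations, however, cutoffs close to the grid size can more than double the mean squared error (MSE). This raises the question of whether the loss belongs to their estimator or to unbiasedness itself.

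Existing efficiency theory does not answer this question. Porat (1987) and Kakizawa and Taniguchi (1994) compare sample covariances with the Cramér–Rao bound in models of fixed dimension. Barankin (1949) characterizes locally best unbiased estimators abstractly, and Rao (1971) obtains the best quadratic ones from a linear system that depends on the unknown covariance. Here the number of parameters may exceed the number of observations. To our knowledge, neither the minimal variance nor its attainability has been determined in this setting. This paper determines both.

Section 2 describes the corrected estimator at arbitrary cutoffs. Section 3 gives the lower bound for all unbiased estimators, shows that it is attained, and decides when the matrix correction attains it at the largest cutoff. Section 4 evaluates the results in examples, and Section 5 concludes. The proofs are in the appendices.

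## 2. The bias-corrected estimator at arbitrary cutoffs

### 2.1. Setup and notation

A stationary field $\{X_t,\ t\in\mathbb Z^d\}$ with mean $\mu$ and covariance function $C$ is observed on $G=\prod_{i=1}^d\{1,\dots,n_i\}$. Put $N=|G|$, $H=G-G$, $G(h)=\{t\in G:t+h\in G\}$ and $N_h=|G(h)|$. With $Y_t=X_t-\mu$ and $Z_t=X_t-\overline X$, let
$$
\widehat C(h)=\frac1{N_h}\sum_{t\in G(h)}Z_{t+h}Z_t,\qquad \widehat C_\mu(h)=\frac1{N_h}\sum_{t\in G(h)}Y_{t+h}Y_t,\qquad h\in H.
$$
Then $\mathbb E\widehat C=\mathbf WC$ for a matrix $\mathbf W$ that depends only on the grid.

Cutoffs $0\le m_i\le n_i-2$ define the window $W=\{h:|h_i|\le m_i\text{ for all }i\}$ and the discarded lags $W^c=H\setminus W$. The *bias-corrected estimator* $\widehat C^*$ is the even sequence supported on $W$ that solves $\mathbf W\widehat C^*=\widehat C$ on $W$. For $d=2$ this is the estimator of Fioravanti and Jentsch (2026).

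The relevant measure of a cutoff is the number $Q$ of ordered pairs of sites whose lag is discarded. With $k_i=n_i-1-m_i\ge1$ and $Q_i=k_i(k_i+1)(N/n_i)^2$,
$$
Q=\sum_{r\in W^c}N_r,\qquad \max_iQ_i\le Q\le\sum_iQ_i. \tag{2.1}
$$
We write
$$
\operatorname{av}(c)=\frac1Q\sum_{r\in W^c}N_r\,c(r),\qquad \rho=\Big(\frac1N+\frac1Q\Big)^{1/2}.
$$

All limits are taken as $\min_in_i\to\infty$, and the cutoffs may depend on the grid. We distinguish three regimes.

- **(R1)** $Q/N\to\infty$.
- **(R2)** The $k_i$ are fixed, and either $d=1$, or $d=2$ and $n_1/n_2$ has a limit in $(0,\infty)$.
- **(R3)** $d=1$, $k_1\to\infty$ and $k_1=O(\sqrt N)$.

By (2.1), every sequence of grids and cutoffs has a subsequence in one of these regimes, and (R1) always holds for $d\ge3$. In (R2), we have $\rho\asymp Q^{-1/2}\asymp n_i/N$, and we set
$$
q=\lim Q/N,\qquad \nu_i=\lim (N/n_i)^2/Q .
$$
These limits satisfy $\sum_i\nu_ik_i(k_i+1)=1$.

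**Assumption 2.1 (Linear process).** $X_t=\mu+\sum_j\psi_j\epsilon_{t-j}$, where $\sum_j|\psi_j|<\infty$ and the $\epsilon_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and fourth moment $\eta\sigma^4<\infty$.

### 2.2. A finite-sample expansion

Up to a small remainder, the matrix inversion subtracts one and the same number from all sample covariances. Put $\ell=\sum_{r\in H}N_r^{-1}$, so that $1\le \ell\le\prod_i2(1+\log n_i)$.

**Theorem 2.1 (Expansion of $\widehat C^*$).** *Under Assumption 2.1, $\widehat C^*$ is well defined for all cutoffs $m_i\le n_i-2$. There is a constant $K$, not depending on the grid, the cutoffs or $h\in W$, such that*
$$
\big\|\widehat C^*(h)-\widehat C(h)+\operatorname{av}(\widehat C)\big\|_{L^2}\le K\ell/N. \tag{2.2}
$$
*For a fixed lag $h\in W$,*
$$
\widehat C^*(h)=\widehat C_\mu(h)-\Theta+o_{L^2}(\rho),\qquad \Theta=\frac1Q\sum_{s,t\in G:\ s-t\in W^c}Y_sY_t, \tag{2.3}
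$$
*and $\|\Theta\|_{L^2}\le KQ^{-1/2}$.*

### 2.3. Asymptotic theory

In (R2), the discarded pairs join opposite sides of the grid. The sums along these sides are described by the *marginal covariance functions*
$$
C_i(a)=\sum_{r\in\mathbb Z^d:\ r_i=a}C(r),\qquad s_i=C_i(0).
$$
Let $(\xi_{i,a})_{a\ge0}$ and $(\xi'_{i,a})_{a\ge0}$ be centered stationary Gaussian sequences with covariance function $C_i$. Let $\mathcal N$ be a centered Gaussian process with Bartlett's covariance
$$
\operatorname{Cov}(\mathcal N(h),\mathcal N(g))=(\eta-3)C(h)C(g)+\sum_r\big[C(r)C(r+g-h)+C(r+g)C(r-h)\big].
$$
These $2d+1$ processes are taken to be independent.

**Theorem 2.2 (Limit distribution of $\widehat C^*$).** *Under Assumption 2.1, the following hold jointly for finitely many fixed lags $h\in W$.*

*(a) In (R1), $\sqrt N(\widehat C^*(h)-C(h))\overset d\to\mathcal N(h)$.*

*(b) In (R2),*
$$
\sqrt Q\,\big(\widehat C^*(h)-C(h)\big)\overset d\to\sqrt q\,\mathcal N(h)-2\sum_{i=1}^d\sqrt{\nu_i}\sum_{a+b<k_i}\xi_{i,a}\,\xi'_{i,b}.
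$$

**Remark 2.1 (On the limit distribution).**

(i) On an $n\times n$ grid with a common cutoff $m$, part (a) applies whenever $n-m\to\infty$. This extends Proposition 3.1 of Fioravanti and Jentsch (2026), and by (b) the condition cannot be weakened in general.

(ii) For $m=n-2$ and $s_1=s_2=s$, the limit of $\sqrt N(\widehat C^*(h)-C(h))$ is $\mathcal N(h)$ plus an independent Laplace variable. That variable has characteristic function $(1+s^2u^2/4)^{-1}$ and is common to all lags.

## 3. Minimum variance of unbiased covariance estimation

Fix a lag $h$. We call a measurable function of the data *$m$-unbiased* if its expectation is $c(h)$ under every stationary Gaussian law, with any mean, whose covariance function $c$ vanishes outside $W$. The estimator $\widehat C^*(h)$ is an example. Competitors need not be quadratic or location invariant.

**Assumption 3.1 (Gaussian model).** The sequence $C$ is even and absolutely summable, and $f(\omega)=\sum_rC(r)e^{\mathrm ir\cdot\omega}$ is strictly positive. Further, $\min_im_i\to\infty$, and the data are Gaussian with a covariance function $C^{(n)}$ that vanishes outside $W$ and satisfies $\|C^{(n)}-C\|_1\to0$.

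For large grids one may take $C^{(n)}=C1_W$, which equals $C$ if $C$ has finite range. Let $\mathcal V(h)$ be the infimum of the variances of all $m$-unbiased estimators under this law.

### 3.1. A lower bound for all unbiased estimators

The spectral density $f_i(\omega)=\sum_aC_i(a)e^{\mathrm ia\omega}$ is the restriction of $f$ to the $i$-th axis. Its outer factor on the unit disc $\mathbb D$ is
$$
\varphi_i(z)=\exp\Big(\frac1{4\pi}\int_{-\pi}^{\pi}\frac{e^{\mathrm i\omega}+z}{e^{\mathrm i\omega}-z}\log f_i(\omega)\,d\omega\Big).
$$
It has real Taylor coefficients. The function $|\varphi_i|^2$ extends continuously to the closed disc, equals $f_i$ on the circle, and lies between $\min f$ and $\max f$. Define
$$
\chi_i(k)=\min\Big\{\frac1\pi\int_{\mathbb D}|p|^2|\varphi_i|^4\,dA:\ p\in\mathbb R[z],\ \deg p<k,\ p(1)=1\Big\}, \tag{3.1}
$$
where $dA$ is area measure, and put
$$
V(h)=\sum_r\big[C(r)^2+C(r+h)C(r-h)\big],\qquad \Lambda=\Big(\sum_{i=1}^d\frac{(N/n_i)^2}{\chi_i(k_i)}\Big)^{-1}.
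$$

**Theorem 3.1 (Variance lower bound).** *Under Assumption 3.1, in every dimension, $\Lambda\asymp1/Q$ and*
$$
\mathcal V(h)\ge(1+o(1))\Big(\frac{V(h)}N+\Lambda\Big). \tag{3.2}
$$

### 3.2. Attainment of the bound

In (R2), the best weights for pairs of boundary rows and columns depend on $C$. Plugging in estimated weights would normally destroy exact unbiasedness. Splitting the grid into independent blocks is not available either, because the model allows dependence across almost the whole grid. Nevertheless, the bound is attained.

**Theorem 3.2 (Efficient unbiased estimation).** *Under Assumption 3.1, equality holds in (3.2). More precisely:*

*(a) In (R1) and (R3), $\operatorname{Var}\widehat C^*(h)\sim V(h)/N+\Lambda$.*

*(b) In (R2), there is an $m$-unbiased estimator $\widehat C^{\rm ad}(h)$ with $\operatorname{Var}\widehat C^{\rm ad}(h)\sim V(h)/N+\Lambda$ for all $C$ and $C^{(n)}$ as in Assumption 3.1. It is a polynomial in the centered data, and its construction uses only the sequence of grids and cutoffs.*

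**Remark 3.1 (On the price $\Lambda$).**

(i) Both $\widehat C_\mu(h)$ and the biased estimator $\widehat C(h)$ have MSE $\sim V(h)/N$. Thus $\Lambda$ is paid only when the mean is unknown and exact unbiasedness is required.

(ii) For $d\ge3$, the price is always negligible. For $d=1$, it is negligible if and only if $(n-m)/\sqrt n\to\infty$. If $d=1$ and $n-m$ stays bounded, no $m$-unbiased estimator is consistent in mean square.

(iii) The estimator in (b) uses cross-fitting, in the spirit of Schick (1986), between the even and odd parts of the data under reflection through the center of the grid. These parts are exactly independent, by the classical block structure of centrosymmetric matrices (Cantoni and Butler, 1976). Ciganovic et al. (2026) use time reversal for cross-fitting in a different way, by reversing contiguous training blocks.

### 3.3. On the efficiency of the matrix correction

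At the largest cutoff, (3.1) is explicit:
$$
\chi_i:=\chi_i(1)=\frac1\pi\int_{\mathbb D}|\varphi_i|^4\,dA .
$$

**Corollary 3.1 (The largest cutoff).** *Let Assumption 3.1 hold with $n_i=n$ and $m_i=n-2$ for all $i$. Then $\chi_i\le s_i^2$, with equality if and only if $C_i(a)=s_i\theta_i^{|a|}$ for some $|\theta_i|<1$.*

*(a) For $d=1$, $\mathcal V(h)\to\chi_1$ and $\operatorname{Var}\widehat C^*(h)\to s_1^2$. Hence $\widehat C^*(h)$ attains the bound if and only if $C$ is an AR(1) covariance.*

*(b) For $d=2$,*
$$
N\mathcal V(h)\to V(h)+\frac{\chi_1\chi_2}{\chi_1+\chi_2},\qquad N\operatorname{Var}\widehat C^*(h)\to V(h)+\frac{s_1^2+s_2^2}4 .
$$
*Hence $\widehat C^*(h)$ attains the bound if and only if $C_1$ and $C_2$ are AR(1) covariances with $s_1=s_2$.*

**Remark 3.2 (Isoperimetric interpretation).** A primitive of $\varphi_i^2$ maps the disc to a surface of area $\pi\chi_i$ and perimeter $2\pi s_i$. Thus $\chi_i/s_i^2$ is the isoperimetric ratio of that surface, and $\chi_i\le s_i^2$ is the inequality of Carleman (1921).

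## 4. Illustration

In this section, $d=2$, $n_1=n_2=n$, $m_1=m_2=n-2$ and $h=0$.

### 4.1. Separable case

Fioravanti and Jentsch (2026) simulate from
$$
C(r)=\exp\{-(|r_1|+|r_2|+\beta|r_1-r_2|)/\lambda\}.
$$
For $\beta=0$, we have $C_i(a)=\coth(1/(2\lambda))\,e^{-|a|/\lambda}$ and $V(0)=2\coth^2(1/\lambda)$. Their estimator is therefore asymptotically optimal among all $m$-unbiased estimators, and
$$
\frac{\mathcal V(0)}{\operatorname{MSE}\widehat C(0)}\to1+\frac14\big(1+\operatorname{sech}(1/\lambda)\big)^2 .
$$
This limit increases from $5/4$ to $2$ with $\lambda$, and is about $1.89$ at $\lambda=2$. It is a large-grid statement: for $\lambda=2$ and $n=10$, their Table 1 reports a ratio of $2.583$.

Optimality can fail by any factor. Let $C(r)=\theta^{|r_2|}1\{r_1=0\}$ with $0<\theta<1$, and put $s=(1+\theta)/(1-\theta)$. Then $V(0)=s+1/s$, $\chi_1=s_1^2=s^2$ and $\chi_2=s_2^2=1$. The unavoidable excess in Corollary 3.1(b) is below $1$, whereas that of $\widehat C^*$ is $(s^2+1)/4$. The limiting variance ratio of $\widehat C^*$ to $\widehat C^{\rm ad}$ is thus unbounded as $\theta\to1$.

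### 4.2. Nonseparable case

For $\beta=1$, summation gives $C_i(a)=(|a|+\coth(1/\lambda))e^{-2|a|/\lambda}$. This is not an AR(1) covariance, so $\widehat C^{\rm ad}$ has a strictly smaller limiting variance than $\widehat C^*$.

The unavoidable price can also be arbitrarily large. For
$$
C(r)=\theta^{|r_2|}1\{r_1=0\}+\theta^{|r_1|}1\{r_2=0\},
$$
we have $f_i\ge s$ and hence $\chi_i\ge s^2$. Every $m$-unbiased estimator then has an excess of at least $s^2/2$, while $V(0)=8/(1-\theta^2)$ is only of order $s$.

## 5. Conclusion

With an unknown mean, exact unbiasedness costs a variance of order $1/Q$, where $Q$ counts the pairs of sites assumed to be uncorrelated. Opposite faces of a cubic grid supply about $n^{2d-2}$ such pairs, against $n^d$ observations, and the two orders agree exactly when $d=2$. We found the sharp constant in this cost and showed that it can be attained without knowing the covariance function.

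The adaptive estimator is an existence construction and has not been tuned for finite samples. Its exact unbiasedness uses Gaussianity. Whether it has a distribution-free counterpart remains open.

## Appendix A. Proof of Theorem 2.1

Regard $Y$ and $Z$ as vectors indexed by $G$. Let $\mathbf T(c)=(c(s-t))_{s,t\in G}$, whose operator norm is at most $\|c\|_1$. Besides $\|C\|_1<\infty$, this appendix uses only the inequality
$$
\operatorname{Var}(Y^\top\mathbf MY)\le\kappa^2\|\mathbf M\|_F^2\quad\text{for all matrices }\mathbf M. \tag{A.1}
$$
Under Assumption 2.1, $Y=\Psi\epsilon$ with $\|\Psi\|\le\|\psi\|_1$, so (A.1) holds with $\kappa^2=\max(2,\eta-1)\sigma^4\|\psi\|_1^4$. For Gaussian fields it holds with $\kappa^2=2\|C\|_1^2$. The results below therefore also apply under Assumption 3.1.

Constants $K$ depend only on $d$, $\kappa$ and $\|C\|_1$. From (A.1),
$$
\|(u^\top Y)(v^\top Y)\|_{L^2}\le K\|u\|_2\|v\|_2. \tag{A.2}
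$$

Let $S,T$ be independent and uniform on $G$. On even sequences on $H$, use the inner product $\langle c,c'\rangle=\mathbb E\,c(S-T)c'(S-T)$, with norm $\|\cdot\|$. Then $\|\mathbf T(c)\|_F=N\|c\|$, and the Cauchy–Schwarz inequality gives $\|c\|_1\le N\ell^{1/2}\|c\|$. Put
$$
D(c)=\langle c,1\rangle,\qquad U_t(c)=\frac1N\sum_{s\in G}c(t-s)-D(c),\qquad(\mathbf Lc)(h)=\mathbb E\big[U_S(c)+U_T(c)\mid S-T=h\big].
$$
Expanding $\mathbb E\widehat C(h)$, as in Theorem 2.1 of Fioravanti and Jentsch (2026), gives
$$
\mathbf Wc=c-D(c)-\mathbf Lc .
$$
Note that $D(\mathbf Lc)=0$ and $\langle c,\mathbf Lc\rangle=2\,\mathbb EU_S(c)^2$.

**Lemma A.1 (Spectral gap).** *For every even $c$, $\ \langle c,\mathbf Wc\rangle\ge\frac12\|c-D(c)\|^2$.*

*Proof.* Consider the quadratic form $\mathcal Q(u)=\mathbb E[\mathbb E(u(S)\mid S-T)^2]$ relative to $\mathbb Eu(S)^2$.

First let $d=1$. Constants are eigenfunctions with eigenvalue $1$. If $u$ has mean zero and partial sums $P_j$, then $P_0=P_n=0$ and
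$$
\mathcal Q(u)=\frac1n\sum_{j=1}^{n-1}\frac{P_j^2}{j(n-j)},\qquad \mathbb Eu(S)^2=\frac1n\sum_{j=1}^n(P_j-P_{j-1})^2 .
$$
The remaining eigenvalues are thus the reciprocals of those of $P\mapsto j(n-j)(2P_j-P_{j-1}-P_{j+1})$. In the basis $j^a(n-j)$, $1\le a<n$, this map is triangular with diagonal entries $a(a+1)$. We obtain the eigenvalues $1/(a(a+1))$ familiar from Anderson and Darling (1952); see Choulakian et al. (1994) for the discrete case. The eigenvalue $1/2$ belongs to $u(t)=n+1-2t$.

For general $d$, $\mathcal Q$ is the tensor product of the one-dimensional forms. Its only eigenvalues above $1/4$ belong to the constants and to the functions $n_i+1-2t_i$. The function $u(t)=U_t(c)$ has mean zero and is invariant under the reflection $t\mapsto t'=(n_i+1-t_i)_i$. It is therefore orthogonal to all of these eigenfunctions, and
$$
\mathbb Eu(S)^2=\mathbb E\big[u(S)(c(S-T)-D(c))\big]\le\mathcal Q(u)^{1/2}\|c-D(c)\|\le\tfrac12\big(\mathbb Eu(S)^2\big)^{1/2}\|c-D(c)\| .
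$$
Hence $\langle c,\mathbf Lc\rangle\le\frac12\|c-D(c)\|^2$, which is the claim. ∎

If $c$ is supported on $W$ and $\mathbf Wc=0$ on $W$, then $c$ is constant by the lemma, hence zero. So for each even $y$ there is a unique even $c=\mathbf Ry$, supported on $W$, with $\mathbf Wc=y$ on $W$. In particular, $\widehat C^*=\mathbf R\widehat C$ exists, as Fioravanti and Jentsch conjectured. If $D(y)=0$, then $\langle c,\mathbf Wc\rangle=\langle c-D(c),y\rangle$, so
$$
\|\mathbf Ry-D(\mathbf Ry)\|\le2\|y\|. \tag{A.3}
$$

If $|r_i|>m_i$, then $N_r\le k_iN/n_i\le\sqrt Q$. Consequently,
$$
|\operatorname{av}(C)|\le\|C\|_1Q^{-1/2}. \tag{A.4}
$$

Put $Z^\pm_t=(Z_t\pm Z_{t'})/2$, and define $\widehat C^\pm$ like $\widehat C$ with $Z^\pm$ in place of $Z$. The reflection commutes with $\mathbf T(c)$ for even $c$, so $\widehat C=\widehat C^++\widehat C^-$. Also $D(\widehat C^\pm)=0$, since $Z^\pm$ sums to zero. Let $c^\pm=\mathbf R\widehat C^\pm$, so that $\widehat C^*=c^++c^-$.

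Call a functional $e(c)=\sum_{r\in H}e_rc(r)$ *$b$-diffuse* if $\sum_re_r=0$ and $\max_r|e_r|\le b/N$. Each $U_t$ is $1$-diffuse.

**Lemma A.2 (Diffuse functionals).** *If $e$ is $b$-diffuse, then $\|e(c^\pm)\|_{L^2}\le Kb\,\ell/N$.*

*Proof.* Take $b=1$. Then $|e(c)|=|e(c-D(c))|\le\ell^{1/2}\|c-D(c)\|$. By (A.3), there is an even $g$ with $\|g\|\le2\ell^{1/2}$ such that $e(\mathbf Ry)=\langle g,y\rangle$ whenever $D(y)=0$. Thus
$$
e(c^\pm)=N^{-2}Z^{\pm\top}\mathbf T(g)Z^\pm ,
$$
which has standard deviation at most $\kappa\|g\|/N$. It remains to bound the sum and the difference of the two expectations.

Let $C'=C1_{W^c}$. On $W$, the sequence $\mathbf WC'$ agrees with
$$
y=\operatorname{av}(C)\,(1_{W^c}-Q/N^2)-\mathbf LC' .
$$
Here $D(y)=0$, and $\|y\|\le3\|C\|_1/N$ by (A.4) and $|U_t(C')|\le\|C\|_1/N$. Since $\mathbb E\widehat C^*=C1_W+\mathbf Ry$, the sum of the expectations is at most $7\ell^{1/2}\|C\|_1/N$ in absolute value.

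Their difference is $N^{-2}\sum_{s,t}g(s-t)\operatorname{Cov}(Z_s,Z_{t'})$. The covariance differs from $C(s-t')$ by at most $3\|C\|_1/N$, and the map $(s,t)\mapsto(s-t,s-t')$ is injective. The difference is therefore bounded by
$$
N^{-2}\|g\|_1\|C\|_1+3\|g\|\,\|C\|_1/N\le8\ell\|C\|_1/N .\qquad∎
$$

*Proof of Theorem 2.1.* The sequence $\check c=\widehat C+D(\widehat C^*)+\mathbf L\widehat C^*$ agrees with $\widehat C^*$ on $W$ and satisfies $D(\check c)=D(\widehat C^*)$. Hence $\operatorname{av}(\check c)=0$. Subtracting this equation from the one at $h$ gives
$$
\widehat C^*(h)=\widehat C(h)-\operatorname{av}(\widehat C)+(\mathbf L\widehat C^*)(h)-\operatorname{av}(\mathbf L\widehat C^*).
$$
The last two terms are averages of the variables $2U_t(\widehat C^*)$, so Lemma A.2 yields (2.2).

For fixed $h$, (A.2) gives $\widehat C(h)-\widehat C_\mu(h)=O_{L^2}(1/N)$. Further,
$$
\operatorname{av}(\widehat C)-\Theta=\overline Y^2-2\overline Y\,v^\top Y,\qquad v_t=Q^{-1}\#\{s\in G:t-s\in W^c\}.
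$$
We have
$$
Qv_t\le\sum_i\frac N{n_i}\big[(t_i-m_i-1)^++(n_i-m_i-t_i)^+\big].
$$
Each of these $2d$ terms is at most $\sqrt Q$ and is nonzero on at most $\sqrt Q$ sites. Thus $\|v\|_2\le2dQ^{-1/4}$, and (A.2) gives $\operatorname{av}(\widehat C)-\Theta=O_{L^2}(N^{-1/4}\rho)$. This proves (2.3). The bound on $\Theta$ follows from (A.1) and (A.4). ∎

## Appendix B. Proof of Theorem 2.2

For $0\le a<n_i$, let $\overline Y_{i,a}$ and $\overline Y'_{i,a}$ be the means of $Y$ over the slices $\{t_i=a+1\}$ and $\{t_i=n_i-a\}$. Then
$$
\sum_{|s_i-t_i|>m_i}Y_sY_t=2(N/n_i)^2\sum_{a+b<k_i}\overline Y_{i,a}\overline Y'_{i,b}.
$$
In (R2) with $d=2$, only boundedly many pairs are counted for both values of $i$. Therefore, in (R2),
$$
\Theta=2\sum_i\nu_i\sum_{a+b<k_i}\overline Y_{i,a}\overline Y'_{i,b}+o_{L^2}(\rho). \tag{B.1}
$$
In (R1), $\Theta=o_{L^2}(N^{-1/2})$.

By (2.3), it suffices to show that $\sqrt N(\widehat C_\mu(h)-C(h))$ converges to $\mathcal N(h)$. In (R2), this must hold jointly with the convergence of $(N/n_i)^{1/2}(\overline Y_{i,a},\overline Y'_{i,a})$ to $(\xi_{i,a},\xi'_{i,a})$.

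*For $d=1$, each slice is a single site, so no averaging takes place. In that case the sequences $\xi_1$ and $\xi_1'$ in Theorem 2.2(b) must be taken as independent copies of $(Y_a)_{a\ge0}$ and $(Y_{-a})_{a\ge0}$, respectively. They are the Gaussian sequences of Section 2.3 only if $X$ is Gaussian.*

Suppose first that $\psi$ has finite support. Delete from $\widehat C_\mu$ all terms within a sufficiently large fixed distance of the boundary. If $d=2$, also delete from the slice means all terms within a sufficiently large fixed distance of the corners. The normalized variables change by $o_{L^2}(1)$, where the deleted terms of $\widehat C_\mu$ are centered. The interior sums and the sums along the $2d$ sides now form independent groups. The central limit theorem for finitely dependent stationary fields gives the limit of the interior group and, for $d=2$, of the sides. For $d=1$, the two ends have the stated laws by stationarity.

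For general $\psi$, let $\psi'$ be a finite truncation. By (A.1) applied to the innovations, replacing $\psi$ by $\psi'$ changes each centered and normalized variable by $O(\|\psi-\psi'\|_1)$ in $L^2$, uniformly in the grid. The limit laws converge as $\psi'\to\psi$. The standard approximation theorem (Brockwell and Davis, 1991, Proposition 6.3.9) completes the proof. ∎

## Appendix C. Proof of Theorem 3.1

Put $\boldsymbol\Sigma=\mathbf T(C^{(n)})$. For large grids, $\boldsymbol\Sigma$ and $\boldsymbol\Sigma^{-1}$ have bounded operator norms, and $\|\boldsymbol\Sigma-\mathbf T(C)\|\to0$. Let $\mathcal G$ be the space of even sequences $g$ on $H$ that take a constant value $g_\infty$ on $W^c$. Put
$$
S_g=\tfrac12Y^\top\boldsymbol\Sigma^{-1}\mathbf T(g)\boldsymbol\Sigma^{-1}Y .
$$

**Lemma C.1 (Information identity).** *If $\widehat\vartheta$ is $m$-unbiased with finite variance, then $\operatorname{Cov}(\widehat\vartheta,S_g)=g(h)-g_\infty$ for all $g\in\mathcal G$.*

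*Proof.* Near a nonsingular Gaussian law, the likelihood ratio is a smooth $L^2$-valued function of the mean and the covariance matrix. We may therefore differentiate $\mathbb E\widehat\vartheta$ under the integral sign.

If $g_\infty=0$, then $C^{(n)}+\tau g$ vanishes outside $W$ and has a positive spectral density for small $|\tau|$. Differentiating in $\tau$ gives $\operatorname{Cov}(\widehat\vartheta,S_g)=g(h)$.

For $g\equiv1$ we use a second derivative, as in Bhattacharyya (1946). The second derivative of the likelihood ratio in $\mu$ is
$$
(\mathbb 1^\top\boldsymbol\Sigma^{-1}Y)^2-\mathbb 1^\top\boldsymbol\Sigma^{-1}\mathbb 1=2(S_1-\mathbb ES_1).
$$
Since $\mathbb E\widehat\vartheta$ does not depend on $\mu$, we get $\operatorname{Cov}(\widehat\vartheta,S_1)=0$. The general case follows by linearity. ∎

For a real Hilbert–Schmidt matrix $A=(A_{ab})_{a,b\ge0}$, write $\sigma_j(A)=\sum_{a+b=j}A_{ab}$. Let $A^{[J]}$ retain the entries with $a+b<J$. Put $\boldsymbol\Gamma_i=(C_i(a-b))_{a,b\ge0}$ and
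$$
\mathcal A_k=\Big\{A:\ \sigma_j(A)=0\text{ for }j\ge k,\ \ \sum_{j<k}\sigma_j(A)=1\Big\}.
$$

**Lemma C.2 (The boundary problem).** *The form $\operatorname{tr}(A^\top\boldsymbol\Gamma_iA\boldsymbol\Gamma_i)$ has a unique minimizer $A_i$ on $\mathcal A_k$. It is symmetric, the minimum is $\chi_i(k)$, and*
$$
\boldsymbol\Gamma_iA_i\boldsymbol\Gamma_i=\chi_i(k)\,\mathbf H_i,\qquad \mathbf H_i=(u_i(a+b))_{a,b\ge0},
$$
*for a sequence $u_i$ with $u_i(j)=1$ for $j<k$. Moreover, $\chi_i(k)\sim2f(0)^2/(k(k+1))$ as $k\to\infty$.*

*Proof.* The form is the square of a Hilbert norm equivalent to $\|\cdot\|_F$, and $\mathcal A_k$ is closed and affine. Both are invariant under transposition. This gives existence, uniqueness and symmetry.

The matrix $\boldsymbol\Gamma_iA_i\boldsymbol\Gamma_i$ is orthogonal to all differences of elements of $\mathcal A_k$. It is thus constant on each antidiagonal, with a common value on the first $k$. The matrix with a single $1$ at $(0,0)$ belongs to $\mathcal A_k$, so this common value is the minimum.

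To evaluate the minimum, we use the classical restriction of the Hardy space $H^2(\mathbb D^2)$ to the diagonal; see Rudin (1969). With $A(z,w)=\sum A_{ab}z^aw^b$, the form is the squared $H^2$ norm of
$$
B(z,w)=\varphi_i(z)\varphi_i(w)A(z,w).
$$
The map $A\mapsto B$ is a bijection of $H^2(\mathbb D^2)$, because $\varphi_i$ and $1/\varphi_i$ are bounded. The constraint says that $B(z,z)=\varphi_i(z)^2p(z)$ with $\deg p<k$ and $p(1)=1$. Given $B(z,z)=\sum_j\beta_jz^j$, the smallest value of $\sum B_{ab}^2$ is
$$
\sum_j\frac{\beta_j^2}{j+1}=\frac1\pi\int_{\mathbb D}|B(z,z)|^2\,dA .
$$
Minimizing over $p$ gives (3.1).

Finally, let $p_k(z)=\sum_{j<k}(j+1)z^j$. Then $p(1)=\pi^{-1}\int p\,\overline{p_k}\,dA$ whenever $\deg p<k$, and $p_k(1)=k(k+1)/2$. Since $(1-z)p_k=\sum_{j<k}z^j-kz^k$, we have $\pi^{-1}\int|1-z|^2|p_k|^2dA\le2k$. The probability measures $\pi_k=|p_k|^2dA/(\pi p_k(1))$ therefore converge weakly to the point mass at $1$. The Cauchy–Schwarz inequality and the choice $p=p_k/p_k(1)$ give, respectively,
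$$
\Big(\int|\varphi_i|^{-4}d\pi_k\Big)^{-1}\le p_k(1)\,\chi_i(k)\le\int|\varphi_i|^4d\pi_k .
$$
Both sides tend to $f(0)^2$. ∎

By this lemma and (2.1), $\Lambda\asymp1/Q$. Also $V(h)=2(2\pi)^{-d}\int\cos^2(h\cdot\omega)f(\omega)^2d\omega>0$. Hence $V(h)/N+\Lambda\asymp\rho^2$.

Define contractions $\mathbf E_i,\mathbf E_i':\ell^2(\mathbb N_0)\to\mathbb R^G$ by
$$
(\mathbf E_ix)_t=(n_i/N)^{1/2}x_{t_i-1},\qquad(\mathbf E'_ix)_t=(n_i/N)^{1/2}x_{n_i-t_i}.
$$
For a tuple $B=(B_1,\dots,B_d)$ of symmetric Hilbert–Schmidt matrices, put $\|B\|_F=\sum_i\|B_i\|_F$ and
$$
\mathbf M(B)=\sum_i\frac{n_i}{2N}\big(\mathbf E_iB_i\mathbf E_i'^\top+\mathbf E'_iB_i\mathbf E_i^\top\big).
$$
Then $Y^\top\mathbf M(B)Y=\sum_i\sum_{a,b<n_i}B_{i,ab}\overline Y_{i,a}\overline Y'_{i,b}$.

In (R2), $\|\mathbf M(B)\|_F\le K\rho\|B\|_F$. In that regime we apply Lemma C.2 with $k=k_i$ and define
$$
A^\circ=(w_iA_i)_i,\qquad w_i=\frac{\nu_i/\chi_i(k_i)}{\sum_l\nu_l/\chi_l(k_l)} .
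$$
Let $\mathbf M_0=\mathbf T(\delta_h+\delta_{-h})/(2N_h)$, so that $\widehat C_\mu(h)=Y^\top\mathbf M_0Y$. Set
$$
\mathbf M^\circ=\begin{cases}\mathbf M_0-\mathbf T(1_{W^c})/Q&\text{in (R1) and (R3)},\\ \mathbf M_0-\mathbf M(A^\circ)&\text{in (R2)}.\end{cases}
$$
In all cases, $\|\mathbf M^\circ\|_F=O(\rho)$.

**Lemma C.3 (A least favorable direction).** *In each regime, there are $g\in\mathcal G$, depending on the grid, such that $g(h)-g_\infty$, $\operatorname{Var}S_g$ and $\operatorname{Var}(Y^\top\mathbf M^\circ Y)$ all equal $V(h)/N+\Lambda+o(\rho^2)$.*

*Proof.* Matrix remainders are measured in the Frobenius norm. It suffices to find $g\in\mathcal G$ and a symmetric $\mathbf M=\mathbf M^\circ+o(\rho)$ such that
$$
2\boldsymbol\Sigma\mathbf M\boldsymbol\Sigma=\mathbf T(g)+o(\rho),\qquad\operatorname{tr}(\mathbf M\mathbf T(g))=g(h)-g_\infty=\frac{V(h)}N+\Lambda+o(\rho^2). \tag{C.1}
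$$
Indeed, the first relation gives $\operatorname{Var}(Y^\top\mathbf MY-S_g)=o(\rho^2)$, and the trace equals $\operatorname{Cov}(Y^\top\mathbf MY,S_g)$. In checking (C.1), we may replace $\boldsymbol\Sigma$ by $\mathbf T(C)$.

For summable $c,c'$, we have $\mathbf T(c)\mathbf T(c')=\mathbf T(c*c')+o(\sqrt N)$. This is a boundary count for point masses, and follows in general by dominated convergence. Since $\min_i m_i\to\infty$,
$$
2\boldsymbol\Sigma\mathbf M_0\boldsymbol\Sigma=\mathbf T(g_0)+o(N^{-1/2}),\qquad g_0=N^{-1}1_W\cdot\big(C*C*(\delta_h+\delta_{-h})\big).
$$
Note that $g_0(h)=V(h)/N$. Also, for every $g\in\mathcal G$, we have $\operatorname{tr}(\mathbf M_0\mathbf T(g))=g(h)$ and $\operatorname{tr}(\mathbf T(1_{W^c})\mathbf T(g))=Qg_\infty$.

*Regime (R1).* Take $\mathbf M=\mathbf M^\circ$ and $g=g_0$. This works because $Q^{-1/2}=o(\rho)$.

*Regime (R3).* The matrix $\mathbf F=\mathbf T(1_{W^c})$ has at most $2k_1$ nonzero columns, each the indicator of at most two intervals. Hence $\|\mathbf T(\delta_r)\mathbf F-\mathbf F\|_F^2=O(k_1)=o(Q)$ for fixed $r$. Dominated convergence gives $\boldsymbol\Sigma\mathbf F=f(0)\mathbf F+o(\sqrt Q)$, and thus $\boldsymbol\Sigma\mathbf F\boldsymbol\Sigma=f(0)^2\mathbf F+o(\sqrt Q)$. Take $\mathbf M=\mathbf M^\circ$ and $g=g_0-2f(0)^2Q^{-1}1_{W^c}$. By Lemma C.2, $\Lambda\sim2f(0)^2/Q$, so (C.1) holds.

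*Regime (R2).* Let $J=\lfloor\min_in_i/2\rfloor$ and $\mathbf M=\mathbf M_0-\mathbf M(A^{\circ[J]})$. The coefficient of $B_{i,ab}$ in $\operatorname{tr}(\mathbf M(B)\mathbf T(g))$ depends only on $i$ and $a+b$, and equals $g_\infty$ if $a+b<k_i$. The constraints defining $\mathcal A_{k_i}$ therefore give $\operatorname{tr}(\mathbf M\mathbf T(g))=g(h)-g_\infty$ for all $g\in\mathcal G$.

Next, $\|(\boldsymbol\Sigma\mathbf E_i-\mathbf E_i\boldsymbol\Gamma_i)x\|_2\to0$ for every $x\in\ell^2$, and likewise for $\mathbf E_i'$. By uniform boundedness and approximation, it suffices to check this for a coordinate vector $x$ and a finitely supported $C$. For $d=1$ the difference then vanishes. For $d=2$ it has $O(1)$ nonzero entries, near the corners, each of size $O(N^{-1/4})$.

Since $A_i$ is Hilbert–Schmidt, Lemma C.2 now yields
$$
2\boldsymbol\Sigma\mathbf M(A^{\circ[J]})\boldsymbol\Sigma=2\mathbf M\big((w_i\chi_i(k_i)\mathbf H_i^{[J]})_i\big)+o(\rho)=\Lambda\sum_i\mathbf T(v_i)+o(\rho),
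$$
where
$$
v_i(r)=u_i(n_i-1-|r_i|)\,1\{n_i-1-|r_i|<J\}.
$$
The second equality uses $(n_i/N)^2w_i\chi_i(k_i)\sim\Lambda$ and $\|\mathbf T(v_i)\|_F=O(1/\rho)$. Take
$$
g=g_0-\Lambda\Big(1-\prod_i(1-v_i)\Big).
$$
At each lag in $W^c$, some $v_i$ equals $1$. Hence $g\in\mathcal G$ with $g_\infty=-\Lambda$. For large grids, $g(h)=V(h)/N$. If $d=2$, the additional term $\Lambda\mathbf T(v_1v_2)$ has norm at most $2\Lambda\|\mathbf H_1\|_F\|\mathbf H_2\|_F=o(\rho)$. Thus (C.1) holds. ∎

*Proof of Theorem 3.1.* By passing to subsequences, we may assume that one of the three regimes holds. Lemma C.1 and the Cauchy–Schwarz inequality give $\mathcal V(h)\ge(g(h)-g_\infty)^2/\operatorname{Var}S_g$. Now apply Lemma C.3. ∎

## Appendix D. Proof of Theorem 3.2

Part (a) follows from (2.3) and Lemma C.3. Equality in (3.2) follows from (a) and (b) by passing to subsequences. It remains to prove (b), so assume (R2).

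Put $A^*_{i,ab}=2\nu_i1\{a+b<k_i\}$. By (2.3) and (B.1),
$$
\widehat C^*(h)=Y^\top\big(\mathbf M_0-\mathbf M(A^*)\big)Y+o_{L^2}(\rho). \tag{D.1}
$$
Let $B^\circ(C)=A^*-A^\circ$. By Lemma C.3, it suffices to add a statistic that has mean exactly zero throughout the model and is within $o_{L^2}(\rho)$ of the centered version of $Y^\top\mathbf M(B^\circ(C))Y$.

The map $C\mapsto B^\circ(C)$ is continuous from $\{C\in\ell^1:f>0\}$ to the norm $\|\cdot\|_F$. To see this, suppose that the form in Lemma C.2 changes by factors in $[1-\varepsilon,1+\varepsilon]$. Its minimum then changes by such a factor. By Pythagoras' theorem, its minimizer moves by $O(\sqrt\varepsilon)$.

For $J\ge\max_ik_i$, let $\mathbb B_J$ be the finite-dimensional space of symmetric tuples $B=B^{[J]}$ such that
$$
\sigma_j(B_i)=0\ \text{ for }j\ge k_i,\qquad\sum_{i,j}\sigma_j(B_i)=0 .
$$
For an even sequence $c$, restrict $c$ to $[-J,J]^d$ and add the smallest nonnegative multiple of $\delta_0$ that makes the Fourier series at least $1/J$. Call the result $c_J$, and put $\mathcal B_J(c)=B^\circ(c_J)^{[J]}\in\mathbb B_J$. This is a continuous function of finitely many values of $c$. Moreover,
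$$
\mathcal B_{J_n}(C^{(n)})\to B^\circ(C)\quad\text{whenever }J_n\to\infty. \tag{D.2}
$$

The vectors $Z^+$ and $Z^-$ are independent under every stationary Gaussian law, because the covariance matrix of $Z$ commutes with the reflection. We shall also use that all $L^p$ norms, $1\le p<\infty$, are equivalent on Gaussian polynomials of bounded degree (Janson, 1997, Chapter 5).

**Lemma D.1 (Pilot estimators with matching means).** *For each $J$ and all sufficiently large grids, there are $\mathbb B_J$-valued polynomials $\widehat B^\pm$ and $\widetilde B^\pm$ in $Z^\pm$ with the following properties under stationary Gaussian laws with a summable covariance function $c$.*

*(i) $\mathbb E\widetilde B^\pm=\mathbb E\widehat B^\mp$.*

*(ii) If $\|c\|_1\le J$, then $\mathbb E\|\widehat B^\pm-\mathcal B_J(c)\|_F^2\le1/J$ and $\mathbb E\|\widetilde B^\pm\|_F^2\le K_J$, where $K_J$ does not depend on $c$ or the grid.*

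*Proof.* Move the origin to the center of the grid. The sites then lie in a coset $\mathbb L$ of $\mathbb Z^d$ in $(\frac12\mathbb Z)^d$. There are finitely many cosets, so we fix one. All statistics below are fixed polynomials in finitely many contrasts near the origin, and their laws do not otherwise depend on the grid.

Let $\int$ denote the average over $[-\pi,\pi]^d$, and let $f_c$ be the Fourier series of $c$. Let $\mathcal T$ be the algebra of real cosine polynomials with frequencies in $\mathbb Z^d$. Fix $u\in\mathbb L\setminus\{0\}$ and put
$$
\zeta_+=\cos(u\cdot\omega)-\cos(3u\cdot\omega),\qquad\zeta_-=\sin(u\cdot\omega),\qquad\zeta=\zeta_+^2\zeta_-^2 .
$$
Then $\zeta_\pm^2\in\mathcal T$. For $x\in\mathcal T$, the cosine coefficients of $\zeta_+x$ define an even contrast on $\mathbb L$, and the sine coefficients of $\zeta_-x$ define an odd one. This gives centered linear statistics $I_\pm(x)$ of $Z^\pm$, linear in $x$, with variance $\int\zeta_\pm^2x^2f_c$.

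*Step 1: unbiased estimation of polynomials.* We claim that every polynomial in finitely many of the quantities $\int\zeta yf_c$, $y\in\mathcal T$, has an unbiased polynomial estimator based on $Z^+$, and another based on $Z^-$.

By polarization, it suffices to treat $(\int\zeta yf_c)^p$. Let
$$
x_\tau=\sum_{j=0}^p\binom{1/2}j(\tau\zeta_\mp^2y)^j\in\mathcal T,\qquad\text{so that}\qquad x_\tau^2=1+\tau\zeta_\mp^2y+O(\tau^{p+1}).
$$
Then
$$
\frac{\mathbb E\,I_\pm(x_\tau)^{2p}}{(2p-1)!!}=\Big(\int\zeta_\pm^2f_c+\tau\int\zeta yf_c+O(\tau^{p+1})\Big)^p .
$$
Hence the coefficient of $\tau^p$ in $I_\pm(x_\tau)^{2p}/(2p-1)!!$ is the required estimator.

*Step 2: the pilots.* Filter $X$ with the transfer function $x\zeta$, where $x\in\mathcal T$. The result $\widetilde X$ is centered, and its covariance function $\tilde c$ satisfies
$$
|\tilde c(r)-c(r)|\le\|c\|_1\int|1-x^2\zeta^2| .
$$
Since $\zeta>0$ almost everywhere, the integral is made arbitrarily small by letting $x$ approximate $1/(\zeta+\varepsilon)$ uniformly, with $\varepsilon$ small.

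The filter is even and annihilates constants, so $\widetilde X^\pm_t=(\widetilde X_t\pm\widetilde X_{-t})/2$ is a function of $Z^\pm$. For a cube $\mathbb S\subset\mathbb L$, put
$$
\widehat\gamma^\pm(r)=\frac1{|\mathbb S|}\sum_{t\in\mathbb S}\widetilde X_t^\pm\big(\widetilde X^\pm_{t+r}+\widetilde X^\pm_{t-r}\big).
$$
We have $2\,\mathbb E\widetilde X^\pm_t\widetilde X^\pm_{t+r}=\tilde c(r)\pm\tilde c(2t+r)$. Together with (A.1), this gives
$$
\widehat\gamma^\pm(r)=\tilde c(r)+O_{L^2}\big(\|\tilde c\|_1|\mathbb S|^{-1/2}\big).
$$
Choosing first $x$ and then $\mathbb S$, we can thus make $\widehat\gamma^\pm(r)-c(r)$ arbitrarily small in any given $L^p$, uniformly over $\|c\|_1\le J$.

Now approximate $\mathcal B_J$ uniformly on this ball by a $\mathbb B_J$-valued polynomial $P$, and set $\widehat B^\pm=P(\widehat\gamma^\pm)$. Suitable choices of $P$, $x$ and $\mathbb S$, in this order, give the first bound in (ii).

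By Isserlis' formula, $\mathbb E\widehat B^\pm$ is a polynomial in finitely many of the numbers
$$
\tilde c(r)=\int\zeta\cdot\big(\zeta x^2\cos(r\cdot\omega)\big)f_c .
$$
Step 1, applied in a basis of $\mathbb B_J$, provides $\widetilde B^\mp$. It is a fixed polynomial in finitely many contrasts, so its second moment is bounded for $\|c\|_1\le J$. ∎

Define $Y^\pm$ like $Z^\pm$, and let $\overline Y^\pm_{i,a}$ and $\overline Z^\pm_{i,a}$ be the means of $Y^\pm$ and $Z^\pm$ over the slice $\{t_i=a+1\}$. Put $L_i=\lfloor n_i/2\rfloor$. For $B\in\mathbb B_J$ with $J\le\min_iL_i$, set
$$
F^\pm(B)=\pm\sum_i\sum_{a,b}B_{i,ab}\Big[\overline Z^\pm_{i,a}\overline Z^\pm_{i,b}-\frac1{L_i}\sum_{j=1}^{L_i}\overline Z^\pm_{i,a+j}\overline Z^\pm_{i,b+j}\Big].
$$
For any symmetric Hilbert–Schmidt tuple $B$, let $\Theta^\pm(B)$ be the centered version of
$$
\pm\sum_i\sum_{a,b<n_i}B_{i,ab}\overline Y^\pm_{i,a}\overline Y^\pm_{i,b}.
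$$
Then $\Theta^+(B)+\Theta^-(B)$ is the centered version of $Y^\top\mathbf M(B)Y$. By (A.1),
$$
\|\Theta^\pm(B)\|_{L^2}\le K\rho\|B\|_F. \tag{D.3}
$$

**Lemma D.2 (Boundary statistics).** *There are $K_J\|B\|_F$-diffuse functionals $e_B^\pm$, linear in $B\in\mathbb B_J$, such that $\mathbb EF^\pm(B)=e_B^\pm(c)$ whenever the covariance function $c$ vanishes outside $W$. If in addition the field is Gaussian and $\|c\|_1\le J$, then*
$$
\|F^\pm(B)-\Theta^\pm(B)\|_{L^2}\le K_J\|B\|_F\,N^{-1/4}\rho .
$$

*Proof.* Let $\gamma_i(l)$ be the covariance of two slice means at lag $l$ in direction $i$. It is a convex combination of the values $c(r)$ with $r_i=l$, with weights at most $n_i/N$. We have
$$
2\,\mathbb E\,\overline Y^\pm_{i,a}\overline Y^\pm_{i,b}=\gamma_i(a-b)\pm\gamma_i(n_i-1-a-b).
$$
With $Y$ in place of $Z$, the terms $\gamma_i(a-b)$ cancel, and the expectation of $F^\pm(B)$ is
$$
\frac12\sum_i\sum_{l<k_i}\sigma_l(B_i)\Big[\gamma_i(n_i-1-l)-\frac1{L_i}\sum_{j=1}^{L_i}\gamma_i(n_i-1-l-2j)\Big].
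$$
The first term in the bracket vanishes, because $n_i-1-l>m_i$. The average is a convex combination of values of $c$ with weights at most $3/N$. Since $\sum_{i,l}\sigma_l(B_i)=0$, the resulting functional is diffuse.

Now $Z^-=Y^-$ and $Z^+=Y^+-\overline Y$. Passing from $Y$ to $Z$ therefore adds only averages of products $\overline Y(\overline Y^+_{i,a+j}-\overline Y^+_{i,a})$. Their expectations are averages of differences $U_s(c)-U_t(c)$, which are diffuse. This proves the first assertion.

For the second, take $\|B\|_F=1$. The difference $F^\pm(B)-\Theta^\pm(B)$ has mean at most $K_J/N$ in absolute value. The average over $j$ is a quadratic form with Frobenius norm at most $K_J(n_i/N)L_i^{-1/2}$, because each matrix entry receives at most $J$ contributions. By (A.2), the products involving $\overline Y$ have $L^2$ norm at most $K_JN^{-1/2}(n_i/N)^{1/2}$. In (R2), all three bounds are at most $K_JN^{-1/4}\rho$. ∎

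*Proof of Theorem 3.2(b).* Recall that $\widehat C^*=c^++c^-$, where $c^\pm$ is a function of $Z^\pm$. Define
$$
\widehat C^{\rm ad}(h)=\widehat C^*(h)+\sum_\pm\Big\{F^\pm(\widehat B^\mp)-e^\pm_{\widehat B^\mp}(c^\pm)-e^\pm_{\widetilde B^\pm}(c^\mp)\Big\}, \tag{D.4}
$$
with $J=J_n$ chosen below. On grids too small for the construction, use $\widehat C^*(h)$.

*Unbiasedness.* Let $c$ vanish outside $W$, so that $\mathbb Ec^++\mathbb Ec^-=c$. Each term in the braces is bilinear in a function of $Z^+$ and a function of $Z^-$. Put $\overline B=\mathbb E\widehat B^\mp=\mathbb E\widetilde B^\pm$. By independence and Lemma D.2, the braces have expectation
$$
e_{\overline B}^\pm(c)-e^\pm_{\overline B}(\mathbb Ec^\pm)-e^\pm_{\overline B}(\mathbb Ec^\mp)=0 .
$$

*Variance.* Use Lemmas A.2, D.1 and D.2, together with the independence of $Y^+$ and $Y^-$. For $\|C^{(n)}\|_1\le J$, they show that the braces differ from $\Theta^\pm(\widehat B^\mp)$ by at most $K_JN^{-1/4}\rho$ in $L^2$.

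Let $J_n\to\infty$ so slowly that the construction fits into the grid and $K_{J_n}N^{-1/4}\to0$. This choice does not involve $C$, and eventually $\|C^{(n)}\|_1\le J_n$. By independence, (D.3), (D.2) and Lemma D.1(ii),
$$
\big\|\Theta^\pm(\widehat B^\mp)-\Theta^\pm(B^\circ(C))\big\|_{L^2}\le K\rho\,\big(\mathbb E\|\widehat B^\mp-B^\circ(C)\|_F^2\big)^{1/2}=o(\rho).
$$
Combined with (D.1), this shows that $\widehat C^{\rm ad}(h)$ equals $Y^\top\mathbf M^\circ Y+o_{L^2}(\rho)$ up to a nonrandom constant. Lemma C.3 gives the asserted variance. ∎

*Proof of Corollary 3.1.* Write $\varphi_i(z)=\sum_a\phi_az^a$, where $\phi_0>0$ and $\sum_a\phi_a^2=s_i$. Carleman's argument gives
$$
\chi_i=\sum_j\frac1{j+1}\Big(\sum_{a+b=j}\phi_a\phi_b\Big)^2\le\sum_j\sum_{a+b=j}\phi_a^2\phi_b^2=s_i^2 .
$$
Equality holds if and only if $\phi_a\phi_b=\phi_0\phi_{a+b}$ for all $a,b$. This means that $\phi_a=\phi_0\theta_i^a$ with $|\theta_i|<1$, or equivalently that $C_i(a)=s_i\theta_i^{|a|}$.

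The limits of $\mathcal V(h)$ follow from Theorem 3.2. By (D.1), the variance of $\widehat C^*(h)$ changes by $o(\rho^2)$ if $C^{(n)}$ is replaced by $C$. The Gaussian field with covariance $C$ satisfies Assumption 2.1, because $\sqrt f$ has absolutely summable Fourier coefficients by the Wiener–Lévy theorem. Theorem 2.2(b) therefore applies. The variances converge as well, since the normalized Gaussian quadratic forms have bounded fourth moments.

We have $q=0$ and $\nu_1=1/2$ for $d=1$, and $q=4$ and $\nu_i=1/4$ for $d=2$. This gives the stated limits. Finally,
$$
\frac{\chi_1\chi_2}{\chi_1+\chi_2}\le\frac{\chi_1+\chi_2}4\le\frac{s_1^2+s_2^2}4,
$$
with equality throughout if and only if $\chi_1=\chi_2=s_1^2=s_2^2$. ∎
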